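# How Far Must One Cell Move? Worst-Cell Distortion of Spectral Watermarks for Tabular Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The TAB-DRW watermark marks a row of a synthetic table by aligning the imaginary parts of its discrete Fourier transform with keyed signs. On a Gaussian table with $N$ rows and $p$ columns, writing all the signs in this way moves some cell by order $\sqrt{\log(Np)}$. We ask how far the worst cell has to move. For every row, the optimal largest change is, on average over the signs, within an absolute constant of the optimal root-mean-square change. For Gaussian tables the optimum has exact order $1+\log N/\sqrt{p+\log N}$, so it stays bounded precisely when $\log N=O(\sqrt p)$. Rows over one fixed finite alphabet can carry all but an $e^{-\Theta(\sqrt p)}$ fraction of the sign patterns. The result for single rows rests on a strengthening of the de Leeuw–Kahane–Katznelson theorem: for any square-summable sequence, *almost every* choice of signs or phases occurs in a continuous function whose Fourier coefficients dominate that sequence.

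**Keywords:** Watermarking, Synthetic Tabular Data, Random Fourier Series, Discrepancy

**Mathematics Subject Classification (2020):** Primary 42A61; Secondary 60E15, 94A12.

## 1 Introduction

Synthetic tables are often released in place of sensitive records, and a watermark lets their producer recognize them later. The TAB-DRW scheme of Zhao et al. (2025) takes the discrete Fourier transform (DFT) of each row and edits the imaginary parts so that their signs agree with a keyed pattern.

An edit to one frequency spreads across the row. Zhao et al. give a formula for the resulting entry-wise change, and then assess fidelity through column-wise quantities. Tables are also read one record at a time, however, and one badly displaced age or dose can spoil a record whose average distortion is small. This leads to our question:

> *How far must the worst cell move if every bit of the watermark is to be written?*

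We seek an embedding with three properties: 1) **exactness**, so that every sign is correct, 2) **cell-wise fidelity**, so that no cell moves much further than the average cell must, and 3) **validity**, so that discrete cells keep admissible values. Flipping signs and then rounding guarantees only the third.

### 1.1 Existing Work

The question asks for a function with small supremum whose Fourier coefficients have given signs and are not too small. Earlier results fall into two groups.

When both signs and moduli are given, a logarithm is lost. A trigonometric polynomial of degree $p$ with equal moduli and random signs has a peak of order $\sqrt{\log p}$ times its root mean square (RMS) (Salem and Zygmund, 1954). Sign flipping suffers the same loss.

When the signs are free, the logarithm disappears. De Leeuw, Kahane and Katznelson (1977) proved that every square-summable sequence is dominated in modulus by the Fourier coefficients of a continuous function. Kislyakov (1981) extended this to the disc algebra, and Nazarov (1998) to general orthonormal systems whose $L^1$ norms are bounded below. These theorems are the closest earlier work. In each of them the construction chooses the signs, whereas in a watermark the key chooses them. Appendix A discusses further connections.

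**Table 1.** Comparison with earlier results.

| Result | Signs | Moduli | Peak relative to RMS |
|---|---|---|---|
| Salem–Zygmund; sign flipping on Gaussian rows | given, random | fixed | order $\sqrt{\log p}$ |
| De Leeuw–Kahane–Katznelson; Kislyakov; Nazarov | free | may grow | bounded |
| **This paper** | **given, random** | **may grow** | **bounded** |

### 1.2 Our Contribution

1. **A coefficient theorem with prescribed phases.** In any bounded orthonormal system, a series with random signs or phases can be matched by a bounded function after enlarging its moduli. No phase changes, and the added energy can be arbitrarily small (Theorem 1 and Corollary 1).

2. **Optimal distortion for every row.** The smallest possible worst-cell change is comparable to the smallest possible RMS change (Theorem 2).

3. **A sharp law for whole tables.** We determine the optimal worst-cell change of a Gaussian table up to absolute constants, for all $N$ and $p$. The upper bound also covers every bounded table under a random column permutation (Theorem 3).

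4. **Exact embedding in discrete data.** An alphabet whose size does not depend on $p$ carries almost every pattern, and we find the order of the failure exponent (Theorem 4).

### 1.3 Organization of the Paper

Section 2 describes the embedding, Section 3 states the results, and Section 4 lists open questions. The appendices contain related work, all proofs, and limitations. Throughout, $c$ and $C$ denote positive absolute constants.

## 2 Method

### 2.1 Watermark Embedding

**High-level description.** As in the analysis of Zhao et al., we work after the column-wise transformations. We replace sign flipping by a linear program, and cell-by-cell rounding by joint rounding.

Let $p\ge3$ and $m=\lfloor (p-1)/2\rfloor$, so that $p/4\le m<p/2$. Define the $m\times p$ matrix
$$S_{tn}=-\sqrt{2/p}\,\sin(2\pi tn/p),\qquad 1\le t\le m,\quad n\in\mathbb Z_p .$$
Its rows form an orthonormal basis of the odd vectors, those with $h_{-n}=-h_n$. If $y$ is the unitary DFT of a row $x$, then $(Sx)_t=\sqrt2\,\Im(y_t)$.

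**Definition 1 (Cost of a pattern).** A row $x\in\mathbb R^p$ *carries* $\zeta\in\{\pm1\}^m$ *with margin* $\tau\ge0$ if $\zeta_t(Sx)_t\ge\tau$ for all $t$. Minimizing over all $h$ such that $x+h$ carries $\zeta$ with margin $\tau$, set
$$\Delta_\infty(x,\zeta,\tau)=\min\|h\|_\infty,\qquad \Delta_2(x,\zeta,\tau)=\min\|h\|_2/\sqrt p .$$

By orthonormality, with $g=Sx$,
$$\Delta_2=\Big(\frac1p\sum_t(\tau-\zeta_tg_t)_+^2\Big)^{1/2}\le\Delta_\infty. \tag{1}$$

**Step 1: Minimize the largest change.** Solve the linear program that defines $\Delta_\infty$. The solution can be taken odd, since passing to the odd part preserves $Sh$ and does not increase $\|h\|_\infty$.

**Step 2: Round jointly.** For discrete data, run Step 1 with a larger margin, shrink the row into its valid range, and round all cells together by a discrepancy method. The proof of Theorem 4 gives the details.

For comparison, let $h^{\rm flip}$ be the edit made by TAB-DRW with parameters $\gamma\in[0,1]$ and $\delta\in[-1,1]$. It is the odd vector with
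$$\zeta_t(Sh^{\rm flip})_t=(1+\delta)\,|g_t|\,\mathbf 1\{\zeta_tg_t<0\}\,\mathbf 1\{t\in\Gamma\}. \tag{2}$$
Here $\Gamma$ indexes the $|g_t|$ that are at most their $\gamma$-quantile. When $\gamma=1$, it contains every frequency.

### 2.2 Watermark Detection

We keep the statistic of Zhao et al., which counts the indices with $\zeta_t(Sx)_t>0$. A row that carries its pattern with positive margin attains the maximal count $m$.

### 2.3 Pseudorandom Bits Generation

Zhao et al. compute the pattern of a row from its rank by walking down a binary tree. We multiply all these patterns, coordinate by coordinate, by one uniform mask in $\{\pm1\}^m$. The mask is a part of the key drawn independently of everything else. It preserves Hamming distances between patterns, and it makes the pattern of each row uniform and independent of that row.

**Remark 1 (Why a mask is needed).** The unmasked tree assigns the alternating pattern to the row of rank zero. By Lemma 3, any row that carries this pattern with margin $\tau$ has an entry of modulus at least $\tau\sqrt p/12$.

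## 3 Analysis on Distortion and Robustness

### 3.1 Bounded Functions with Prescribed Phases

Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$. A *balanced phase* is a random $\zeta\in\mathbb K$ with $|\zeta|=1$ and $\mathbb E\zeta=0$, and also $\mathbb E\zeta^2=0$ if $\mathbb K=\mathbb C$. In the real case it is a fair sign.

**Theorem 1 (Prescribed phases).** *Let $(\psi_j)$ be a finite or countable $\mathbb K$-valued orthonormal system on a probability space, with $|\psi_j|\le M$. Let $a\in\ell^2$ be nonnegative, let $0<\eta\le1$, and let $\zeta_j$ be i.i.d. balanced phases. Then one can define, jointly with $(\zeta_j)$, a random bounded function $F$ such that almost surely*
$$\langle F,\psi_j\rangle=\zeta_jr_j\quad\text{with }r_j\ge a_j\quad\text{for every }j,$$
*and*
$$\mathbb E\sum_jr_j^2\le(1+\eta)\|a\|_2^2,\qquad \mathbb E\|F\|_\infty\le CM\sqrt{\log(2M/\eta)}\;\|a\|_2 .$$

**Corollary 1 (Almost every choice of signs).** *Let $(a_n)_{n\ge0}$ be nonnegative and square-summable. Let $(\zeta_n)$ be i.i.d. fair signs, or i.i.d. uniform points of the unit circle. Almost surely there are $r_n\ge a_n$ such that $\sum_n\zeta_nr_nz^n$ extends continuously to the closed unit disc.*

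Treating positive and negative frequencies separately gives the same statement for continuous functions on the circle. The corollary therefore contains the de Leeuw–Kahane–Katznelson theorem and its disc algebra version.

**Remark 2 (Sharpness).** "Almost every" cannot become "every", because the choice $\zeta_n\equiv1$ forces $\sum a_n<\infty$. In Theorem 1, the order $\sqrt{\log(1/\eta)}$ is optimal, and the bound on $|\psi_j|$ cannot be weakened to Nazarov's hypothesis $\inf_j\|\psi_j\|_1>0$. Appendix B.6 proves these last two claims.

### 3.2 Distortion and Robustness of a Single Row

**Assumption 1 (Uniform bits).** The pattern $\zeta$ is uniform on $\{\pm1\}^m$ and independent of the row $x$.

**Theorem 2 (Worst cell versus average cell).** *Under Assumption 1, the following hold for every fixed $x\in\mathbb R^p$.*

1. ***Distortion.*** *For every $\tau\ge0$,*
$$\mathbb E\Delta_2(x,\zeta,\tau)\le\mathbb E\Delta_\infty(x,\zeta,\tau)\le C\,\mathbb E\Delta_2(x,\zeta,\tau).$$

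2. ***Robustness.*** *Fix $(\gamma,\delta)$ and $0<\eta\le1$, and let $D^2=\mathbb E\|h^{\rm flip}\|_2^2/p$. There is an edit $h=h(x,\zeta)$ with $\zeta_t(Sh)_t\ge\zeta_t(Sh^{\rm flip})_t$ for all $t$, and*
$$\mathbb E\|h\|_2^2/p\le2(1+\eta)D^2,\qquad \mathbb E\|h\|_\infty\le CD\sqrt{\log(2/\eta)} .$$
*If instead $x\sim\mathcal N(0,I_p)$ and all expectations include $x$, the factor $2(1+\eta)$ improves to $1+\eta$.*

By the second part, after any perturbation is added to both rows, $x+h$ agrees with $\zeta$ in at least as many positions as $x+h^{\rm flip}$. With the bits held fixed, lowering the peak thus costs no robustness.

### 3.3 Distortion of a Whole Table

A table contains many rows, so its worst cell is governed by rare patterns.

**Assumption 2 (Sub-Gaussian spectrum).** For some $K\ge0$ and all $v\in\mathbb R^m$, we have $\mathbb E\exp\langle v,Sx\rangle\le\exp(K^2\|v\|_2^2/2)$.

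Write $\varphi_p(u)=1+u/\sqrt{p+u}$ for $u\ge0$.

**Theorem 3 (Worst cell of a table).**

1. ***Tail.*** *Under Assumptions 1 and 2, for all $u,\tau\ge0$,*
$$\mathbb P\big\{\Delta_\infty(x,\zeta,\tau)>C(K+\tau)\varphi_p(u)\big\}\le e^{-u}.$$

2. ***Upper bound.*** *If each of $N$ pairs $(x^i,\zeta^i)$ satisfies both assumptions, with arbitrary dependence between pairs, then*
$$\mathbb E\max_{i\le N}\Delta_\infty(x^i,\zeta^i,\tau)\le C(K+\tau)\varphi_p(\log N).$$

3. ***Exact order.*** *If moreover the pairs are independent, $x^i\sim\mathcal N(0,I_p)$ and $0\le\tau\le1$, then*
$$\mathbb E\max_{i\le N}\Delta_\infty(x^i,\zeta^i,\tau)\asymp1+\frac{\log N}{\sqrt{p+\log N}} .$$
*In the same setting, sign flipping with $\gamma=1$ and $\delta\in[0,1]$ has $\mathbb E\max_i\|h^{{\rm flip},i}\|_\infty\asymp\sqrt{\log(Np)}$. All implied constants are absolute.*

For instance, when $\log N\asymp\sqrt p$, sign flipping moves some cell by order $p^{1/4}$, while a bounded change suffices.

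**Remark 3 (What Assumption 2 covers).** It holds for $\mathcal N(0,\Sigma)$ with $K^2=\lambda_{\max}(\Sigma)$. It also holds, with $K=R/\sqrt2$, for any fixed row with entries in an interval of length $R$, once the columns are permuted uniformly at random. The privacy-enhanced variant of Zhao et al. already uses a keyed column permutation.

To verify the second claim, note that $w=S^\top v$ is odd. Hence $\langle v,Sx\rangle=\sum_{n=1}^mw_n(x_n-x_{-n})$, with $\sum_{n=1}^m w_n^2=\|v\|_2^2/2$. Swapping positions $n$ and $-n$ preserves the law of the permutation, so Hoeffding's lemma applies.

### 3.4 Discrete Features

Call a row *$q$-ary* if it lies in $\{0,\dots,q-1\}^p$, where $q\ge2$. Call a pattern *$q$-writable* if some $q$-ary row carries it with margin $1$. Let $\pi_{p,q}$ be the fraction of patterns that are not $q$-writable.

**Theorem 4 (Finite alphabets).** *There are absolute constants $q_0,\tau_0,c>0$ such that the following hold for all $p\ge3$.*

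1. ***Writable patterns.*** *If $q\ge q_0$, then $\pi_{p,q}\le e^{-cq\sqrt p}$. If $q\le\sqrt p/8$, then $\pi_{p,q}\ge4^{-q\sqrt p}$.*

2. ***Distortion.*** *If $x$ is $q$-ary and $\zeta$ is $q$-writable, then some $q$-ary row $x'$ carries $\zeta$ with margin $1$ and satisfies*
$$\|x'-x\|_\infty\le2\Delta_\infty(x,\zeta,\tau_0)+1 .$$

3. ***Binary rows.*** *Fix a set $\Lambda$ of at most $cp$ frequencies. For uniform $\zeta$, with probability at least $1-e^{-c\sqrt p}$, some $x\in\{0,1\}^p$ has $\zeta_t(Sx)_t\ge1$ for all $t\in\Lambda$.*

The second part transfers the upper bounds on $\Delta_\infty$ to discrete tables. No bit of a writable pattern is lost to rounding or clipping.

## 4 Discussion

The logarithmic peak of sign flipping is avoidable. The unavoidable cost comes from rare structured patterns, such as a run of $\sqrt p$ equal bits, and Theorem 3 shows that such runs already account for the full order of the cost.

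Three questions remain open. First, we do not know the smallest $q$ for which $\pi_{p,q}\to0$. In particular, for binary rows we handle only a positive fraction of the frequencies. Second, we have not determined the best constant in Theorem 2. Third, for an arbitrary fixed row we determine the order of the mean of $\Delta_\infty$, but not of its tail.

## Appendix A: Related Work

**Tabular watermarks.** Recent schemes embed their signal in histograms (Xia et al., 2026), in a periodic signal derived from the table (Che et al., 2026), or through distribution-preserving transformations (Cui and Bi, 2026). Our question is specific to the row-wise Fourier signs of Zhao et al.

**Peak power in multicarrier transmission.** Active constellation extension (Krongold and Jones, 2003) lowers the peak of a signal by moving its symbols outward. Step 1 is the same kind of convex program. We know of no published bound for it that is uniform in the number of carriers; see Wunder et al. (2012) for a survey. Theorem 1, applied to the characters of $\mathbb Z_p$, gives such a bound at the Nyquist samples for random QPSK symbols.

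Sharif and Hassibi (2004) obtain bounded peaks by choosing signs. Boche and Farrell (2012) show that reserving a fixed fraction of the carriers cannot bound the peak for all messages. The Kashin representations of Lyubarskii and Vershynin (2010) lose logarithmic factors for Fourier frames.

**Sources of the techniques.** Repeated truncation comes from de Leeuw, Kahane and Katznelson; Saucedo and Tikhonov (2025) give a recent extension of their theorem, again with free phases. Using fresh randomness in each round follows the golfing scheme of Gross (2011). Our addition is to redraw a few phases in each round, so that the correction is centered while the final phases remain exactly i.i.d. Truncation by an outer function is a standard device, used extensively by Bourgain and Kislyakov. Lemma 2 uses Maurey's sampling argument (Pisier, 1981), in the manner of Schapire et al. (1998).

## Appendix B: Theoretical Analysis and Proofs

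### B.1 Proof of Theorem 1

Let $\mu$ be the measure of the space on which the $\psi_j$ are defined, and write $\widehat F_j=\langle F,\psi_j\rangle$. Note that $M\ge1$.

**Lemma 1 (Clipping error).** *Let $\xi_j$ be independent and centered, with $V^2=\mathbb E\|\xi\|_2^2<\infty$. Put $G=\sum_j\xi_j\psi_j$ and $U=(\|\xi\|_2^2+V^2)^{1/2}$. For every $L\ge0$,*
$$\mathbb E\int(|G|-MLU)_+^2\,d\mu\le16M^2V^2e^{-L^2/2}.$$

*Proof.* By convergence in $L^2$, it suffices to treat finite sums. Let $\xi'$ be an independent copy, with expectation $\mathbb E'$, and put $d=\xi-\xi'$. Fix a point of the space, and let $Z$ be the value of $\sum_j d_j\psi_j$ there. Since $G=\mathbb E'Z$ and $\mathbb E'\|d\|_2\le U$, Jensen's inequality gives
$$(|G|-MLU)_+^2\le\mathbb E'(|Z|-Ls)_+^2,\qquad s=M\|d\|_2 .$$
The $d_j$ are independent and symmetric, so we may multiply them by independent fair signs and condition on $d$. Hoeffding's inequality for the real and imaginary parts gives $\mathbb P(|Z|>ts\mid d)\le4e^{-t^2/2}$. Hence
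$$\mathbb E\big[(|Z|-Ls)_+^2\mid d\big]\le s^2\int_0^\infty8t\,e^{-(L+t)^2/2}\,dt\le8s^2e^{-L^2/2}.$$
Use $\mathbb Es^2=2M^2V^2$ and integrate over $\mu$. ∎

*Proof of Theorem 1.* Normalize $\|a\|_2=1$. Let $\beta=1$ in the real case and $\beta=2$ in the complex case. For $w\in\mathbb K$ and $|\omega|=1$, define
$$R(w,\omega)=\beta\big(|w|+\Re(w\bar\omega)\big)\in[0,4|w|].$$
If $\omega$ is a balanced phase, then
$$\mathbb E\big[\omega\,(a_j+R(w,\omega))\big]=\beta\,\mathbb E\big[\omega\,\Re(w\bar\omega)\big]=w. \tag{3}$$
Thus a coefficient with a random phase and modulus at least $a_j$ can be given any mean.

Set
$$\theta_k=\frac{\eta\,2^{-k}}{200},\qquad L_k=2\sqrt{\log(4M/\theta_{k+1})},$$
so that $16M^2e^{-L_k^2/2}=\theta_{k+1}^2$. Take phases $\omega_j^{(k)}$ with the given law for $k\ge0$, and coins $I_j^{(k)}\sim\mathrm{Bernoulli}(\theta_k)$ for $k\ge1$, all independent. Let $\mathbb E_k$ denote conditional expectation given rounds $0,\dots,k$, with $\mathbb E_{-1}=\mathbb E$.

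**Construction.** Start with $F_{-1}=0$ and the target $z_j^{(0)}=\omega_j^{(0)}a_j$. Given $z^{(k)}$, define
$$\xi^{(k)}=z^{(k)}-\widehat F_{k-1},\qquad G_k=\sum_j\xi_j^{(k)}\psi_j,\qquad \lambda_k=ML_k\big(\|\xi^{(k)}\|_2^2+\mathbb E_{k-1}\|\xi^{(k)}\|_2^2\big)^{1/2}.$$
Let $H_k$ equal $G_k$ where $|G_k|\le\lambda_k$, and $\lambda_kG_k/|G_k|$ elsewhere. Put
$$F_k=F_{k-1}+H_k,\qquad \varepsilon^{(k)}=z^{(k)}-\widehat F_k=\widehat{G_k-H_k}.$$
For $k\ge1$, let $w^{(k)}=z^{(k-1)}-\varepsilon^{(k-1)}/\theta_k$ and update the target by
$$z_j^{(k)}=\begin{cases}z_j^{(k-1)},& I_j^{(k)}=0,\\[2pt] \omega_j^{(k)}\big(a_j+R(w_j^{(k)},\omega_j^{(k)})\big),& I_j^{(k)}=1.\end{cases}$$
Each $z_j^{(k)}$ is the most recently adopted phase multiplied by a real number that is at least $a_j$.

**The increments are centered.** For $k\ge1$, identity (3) gives
$$\mathbb E_{k-1}z^{(k)}=(1-\theta_k)z^{(k-1)}+\theta_kw^{(k)}=z^{(k-1)}-\varepsilon^{(k-1)}=\widehat F_{k-1}.$$
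So the coordinates of $\xi^{(k)}$ are conditionally independent and centered. This also holds for $k=0$.

**Energy.** Write $X_k=\mathbb E\|\xi^{(k)}\|_2^2$ and $Y_k=\mathbb E\|z^{(k)}\|_2^2$. The estimates below show inductively that both are finite. Since $X_k$ is a mean conditional variance of $z^{(k)}$, we have $X_k\le Y_k$. Bessel's inequality and Lemma 1, applied conditionally, yield
$$\mathbb E\|\varepsilon^{(k)}\|_2^2\le\theta_{k+1}^2X_k\le\theta_{k+1}^2Y_k. \tag{4}$$
A coordinate redrawn in round $k\ge1$ has modulus at most
$$a_j+4|w_j^{(k)}|\le5|z_j^{(k-1)}|+4|\varepsilon_j^{(k-1)}|/\theta_k .$$
This bound is determined before round $k$. By (4) and Minkowski's inequality, its expected sum of squares is at most $81Y_{k-1}$. Therefore
$$Y_k\le(1+81\theta_k)Y_{k-1},\qquad X_k\le\mathbb E\|z^{(k)}-z^{(k-1)}\|_2^2\le100\,\theta_kY_{k-1}.$$
As $X_0=Y_0=1$, we obtain $Y_k\le e^{\eta/2}\le1+\eta$ and $X_k\le2^{-k}$ for all $k$.

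**Peak.** We have $\|H_k\|_\infty\le\lambda_k$, and
$$\sum_k\mathbb E\lambda_k\le\sqrt2\,M\sum_kL_k2^{-k/2}\le CM\sqrt{\log(2M/\eta)} .$$
So $F=\sum_kH_k$ converges in $L^\infty$ almost surely and satisfies the claimed bound.

**The final phases.** Since $\sum_k\theta_k<\infty$, each coordinate $j$ is almost surely redrawn only finitely often. Let $k_j$ be the last such round, or $0$ if there is none, and put $\zeta_j=\omega_j^{(k_j)}$. The $k_j$ depend only on the coins, so the $\zeta_j$ are i.i.d. with the required law.

By (4), $\varepsilon^{(k)}\to0$ almost surely. Hence $\widehat F_j=\lim_kz_j^{(k)}=\zeta_jr_j$ with $r_j\ge a_j$. Fatou's lemma gives $\mathbb E\sum_j r_j^2\le1+\eta$. ∎

### B.2 Proof of Corollary 1

First consider complex balanced phases and the system $(e^{\mathrm in\theta})_{n\ge0}$.

**Analyticity.** Let $G\in H^2$ and $\lambda>0$. Put $A=\{|G|>2\lambda\}$ and $Q=\|(|G|-\lambda)_+\|_2$. On $A$ we have $|G|\le2(|G|-\lambda)$. Let $O$ be the outer function with $|O|=\min(1,2\lambda/|G|)$ and $O(0)>0$. Using $1-e^{-t}\le t$ and $2\log t\le t^2$,
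$$\|1-O\|_2^2\le2-2O(0)\le2\int_A\log\frac{|G|}{2\lambda}\le\int_A\frac{|G|^2}{4\lambda^2}\le\frac{Q^2}{\lambda^2}.$$
The function $OG$ is analytic and bounded by $2\lambda$. The error $|G-OG|$ is at most $4(|G|-\lambda)$ on $A$, and at most $2\lambda|1-O|$ elsewhere. Thus $\|G-OG\|_2^2\le20Q^2$.

Use this truncation to define $H_k$ in B.1, with $H_k=0$ if $\lambda_k=0$, and increase $L_k^2$ by $2\log20$. Then (4) is unchanged and $\|H_k\|_\infty\le2\lambda_k$. The same proof produces $F\in H^\infty$.

**Continuity.** Let $\mathcal K_k(\theta)=\sum_{|t|<k}(1-|t|/k)e^{\mathrm it\theta}\ge0$ be the Fejér kernel. Choose increasing integers $N_\ell$ with $\sum_{n>N_\ell/2}a_n^2\le8^{-\ell}$, and put $P=\sum_{\ell\ge1}2^{-\ell}\mathcal K_{N_\ell}\in L^1$. Then $\widehat P(n)\ge2^{-\ell-1}$ for $0\le n\le N_\ell/2$, so $a_n/\widehat P(n)$ is square-summable.

Construct $F\in H^\infty$ for this larger sequence. Then $f=F*P$ belongs to the disc algebra and has the required coefficients. The set of phase sequences admitting such an $f$ is a projection of a closed subset of a Polish space. It is therefore measurable, and we have shown that it has probability one.

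**Signs.** Apply the above to $\sqrt2\,a$ with phases uniform on $(\pm1\pm\mathrm i)/\sqrt2$. The function $\frac12\big(f(z)+\overline{f(\bar z)}\big)$ has coefficients $r_n\Re\zeta_n$, of modulus at least $a_n$. The signs of the $\Re\zeta_n$ are independent and fair. ∎

### B.3 Proof of Theorem 2

Use Theorem 1 on $\mathbb Z_p$ with the uniform measure, $\psi_t(n)=\sqrt p\,S_{tn}$ and $M=\sqrt2$. Let $h$ be the odd part of $F$. Then
$$\zeta_t(Sh)_t=\sqrt p\,r_t\ge\sqrt p\,a_t,\qquad \|h\|_2^2/p=\sum_tr_t^2,\qquad \|h\|_\infty\le\|F\|_\infty .$$

1. **Distortion.** Take $a_t=(\tau+|g_t|)/\sqrt p$ and $\eta=1$. Then $x+h$ carries $\zeta$ with margin $\tau$, so $\mathbb E\Delta_\infty\le C\|a\|_2$. Since $(\tau-g_t)_++(\tau+g_t)_+\ge\tau+|g_t|$, formula (1) gives
$$\Delta_2(x,\zeta,\tau)+\Delta_2(x,-\zeta,\tau)\ge\|a\|_2 .$$
Hence $\mathbb E\Delta_2\ge\|a\|_2/2$.

2. **Robustness.** Take $a_t=(1+\delta)|g_t|\mathbf 1\{t\in\Gamma\}/\sqrt p$. By (2), $\|a\|_2^2=2D^2$ and $\sqrt p\,a_t\ge\zeta_t(Sh^{\rm flip})_t$. This gives the three inequalities.

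   If $x\sim\mathcal N(0,I_p)$, then $\zeta$ is independent of the vector $(\zeta_tg_t)_t$, which determines the right side of (2). Condition on this vector and take $a_t=\zeta_t(Sh^{\rm flip})_t/\sqrt p$. Now $\mathbb E\|a\|_2^2=D^2$.

   In both cases, replacing $h$ by $\mathbb E[h\mid x,\zeta]$ preserves the inequalities by convexity. ∎

### B.4 Proof of Theorem 3

Let $W\subset[-1,1]^m$ consist of the columns of $\sqrt{p/2}\,S$ and their negatives, so that $|W|\le2p$.

**Lemma 2 (Few sign patterns at each scale).** *For each $i\ge1$ there is a family $\mathcal S_i\subset\{-1,0,1\}^m$ with the following property. For every $v\in\operatorname{conv}W$, some $\sigma\in\mathcal S_i$ satisfies*
$$\sigma_t\ne0\ \Rightarrow\ \sigma_t=\operatorname{sign}v_t,\qquad |v_t|>2^{-i}\ \Rightarrow\ \sigma_t\ne0 .$$
*Moreover, $\log|\mathcal S_i|\le C4^i\log^2(ep/4^i)$ when $4^i\le p$, and $\sum_{i\ge1}2^{-i}\log|\mathcal S_i|\le C\sqrt p$.*

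*Proof.* Put $k=4^i$. If $k>p$, take all $3^m$ vectors.

Otherwise let $\nu=\lceil8k\log(ep/k)\rceil$. Write $v$ as the mean of a random element of $W$, and let $\tilde v$ be the average of $\nu$ independent copies. By Hoeffding's inequality, the set $E=\{t:|\tilde v_t-v_t|>2^{-i-1}\}$ has expected size at most $2me^{-\nu/(8k)}\le k$. Fix an outcome with $|E|\le k$, and set
$$\sigma_t=\begin{cases}\operatorname{sign}v_t,&t\in E,\\ \operatorname{sign}(\tilde v_t)\,\mathbf 1\{|\tilde v_t|>2^{-i-1}\},&t\notin E.\end{cases}$$
This vector has both required properties.

There are at most $\binom{2p+\nu}{\nu}\le(3ep/k)^\nu$ possible averages $\tilde v$. There are at most $(3ep/k)^k$ choices of $E$ together with the values on $E$. This proves the bound on $|\mathcal S_i|$. Finally,
$$\sum_{i\ge1}2^{-i}\log|\mathcal S_i|\le C\sum_{4^i\le p}2^i\log^2(ep/4^i)+m\log3\sum_{4^i>p}2^{-i}\le C\sqrt p .\qquad∎$$

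**Lemma 3 (Runs force a peak).** *Let $1\le k\le\lceil m/2\rceil$ and $r\ge0$. Suppose that $\zeta_1,\dots,\zeta_{2k-1}$ are constant or alternating, and that $\zeta_t(Sh)_t\ge r$ for these indices. Then $\|h\|_\infty\ge rk/\sqrt{2p}$.*

*Proof.* Put $v_t=\zeta_t(1-|t-k|/k)_+$. Then $\langle v,Sh\rangle\ge rk$. Also,
$$|(S^\top v)_n|\le\sqrt{2/p}\;\mathcal K_k(2\pi n/p+\alpha),$$
where $\alpha=0$ in the constant case and $\alpha=\pi$ in the alternating case. The kernel has degree less than $p$, so its values at these $p$ points sum to $p$. Thus $\|S^\top v\|_1\le\sqrt{2p}$, and Hölder's inequality finishes the proof. ∎

*Proof of Theorem 3.*

**1. Tail.** Let $B=K+\tau$ and $b_t=\tau+|g_t|$. If $B=0$ there is nothing to prove. Any $h$ with $\zeta_t(Sh)_t\ge b_t$ for all $t$ is a valid edit. Linear programming duality therefore gives
$$\Delta_\infty\le\max\Big\{\sum_tb_t|v_t|:\ \zeta_tv_t\ge0\ \text{for all }t,\ \|S^\top v\|_1\le1\Big\}.$$
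Each feasible $v$ equals $S(S^\top v)$, so it lies in $\sqrt{2/p}\,\operatorname{conv}W$. Hence
$$\Delta_\infty\le\sqrt{2/p}\;\max\Big\{\sum_tb_t|v_t|:\ \zeta_tv_t\ge0\ \text{for all }t,\ v\in\operatorname{conv}W\Big\}. \tag{5}$$

Fix $\sigma\in\{-1,0,1\}^m$ with support $T$. Summing Assumption 2 over the $2^{|T|}$ sign vectors on $T$ gives
$$\mathbb E\exp\Big(\frac1B\sum_{t\in T}b_t\Big)\le2^{|T|}\exp\Big(|T|\Big(\frac\tau B+\frac{K^2}{2B^2}\Big)\Big)\le(2e)^{|T|}\le8^{|T|}.$$
By Jensen's inequality, the same expectation with $3B$ in place of $B$ is at most $2^{|T|}$. The event that $\zeta=\sigma$ on $T$ has probability $2^{-|T|}$ and is independent of $b$. These two factors cancel, so for every $r\ge0$,
$$\mathbb P\Big\{\zeta=\sigma\text{ on }T\ \text{ and }\ \sum_{t\in T}b_t>3Br\Big\}\le e^{-r}.$$

Apply this to every $\sigma\in\mathcal S_i$ and every $i\ge1$, with $r=\log|\mathcal S_i|+i+u$. With probability at least $1-e^{-u}$, none of these events occurs.

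Suppose that none occurs, and let $v$ be admissible in (5). For each $i$, the vector $\sigma$ given by Lemma 2 agrees with $\zeta$ on its support, and this support contains $\{t:|v_t|>2^{-i}\}$. Since $|v_t|\le\sum_{i\ge1}2^{-i}\mathbf 1\{|v_t|>2^{-i}\}$,
$$\sum_tb_t|v_t|\le3B\sum_{i\ge1}2^{-i}\big(\log|\mathcal S_i|+i+u\big)\le CB(\sqrt p+u). \tag{6}$$
Thus $\Delta_\infty\le CB(1+u/\sqrt p)$, which proves the claim for $u\le p$.

For $u>p$, bound (5) by $\sqrt{2/p}\sum_tb_t$. A union bound over the $2^m$ sign vectors shows that $\sum_t|g_t|\le K\sqrt{2m(m+u)}$ with probability at least $1-e^{-u}$. On this event, $\Delta_\infty\le CB\sqrt u\le CB\varphi_p(u)$.

**2. Upper bound.** Apply part 1 to each row with $u=\log N+s$, and take a union bound. Since $\varphi_p(\log N+s)\le\varphi_p(\log N)+\sqrt s$, integration over $s$ gives the claim.

**3. Exact order.** Only the lower bound on the optimum and the estimate for flipping remain. By B.3,
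$$\mathbb E\Delta_\infty\ge\mathbb E\Delta_2\ge\frac{\mathbb E\|g\|_2}{2\sqrt p}\ge c .$$
We may therefore assume that $\ell=\log N\ge6$. Put
$$k=\min\big(\lfloor\ell/6\rfloor,\lceil m/2\rceil\big),\qquad r=\sqrt{\ell/(6k)}\ge1 .$$
The usual Gaussian tail estimate gives
$$\mathbb P(\zeta_t=1,\ g_t\le-r)\ge\frac{e^{-r^2/2}}{4r\sqrt{2\pi}}\ge e^{-3r^2}.$$
A given row has this property for all $t\le2k-1$ with probability at least $e^{-6kr^2}=1/N$. So some row has it with probability at least $1-1/e$. Every valid edit of that row has $(Sh)_t\ge r$ for $t\le2k-1$. By Lemma 3,
$$\|h\|_\infty\ge\sqrt{\frac{\ell k}{12p}}\ge c\min\Big(\frac{\ell}{\sqrt p},\sqrt\ell\Big)\ge\frac{c\,\ell}{\sqrt{p+\ell}} .$$

Now consider flipping with $\gamma=1$. The vector of indicators $\mathbf 1\{\zeta_tg_t<0\}$ is independent of $g$. Given these indicators, each entry of $h^{\rm flip}$ is a centered Gaussian of variance at most $4$. This gives the upper bound $C\sqrt{\log(Np)}$.

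For the lower bound, (2) gives
$$\mathbb E[h^{\rm flip}_n\mid x]=-\frac{1+\delta}4(x_n-x_{-n}).$$
Over all rows and $1\le n\le m$, these are $Nm$ independent centered Gaussians of variance at least $1/8$. Jensen's inequality gives the lower bound $c\sqrt{\log(Np)}$. ∎

### B.5 Proof of Theorem 4

We use Spencer's theorem (1985) in the form that follows from Lovász, Spencer and Vesztergombi (1986). For every $p\times p$ matrix $A$ with entries in $[-1,1]$ and every $z\in[0,1]^p$, there is $z'\in\{0,1\}^p$ with $\|A(z'-z)\|_\infty\le C\sqrt p$.

**Lemma 4 (Joint rounding).** *There is an absolute constant $C_0$ with the following property. If $l_n\le x_n\le u_n$ and $u_n-l_n\le\rho$ for all $n$, then there are $x_n'\in\{l_n,u_n\}$ with $\|S(x'-x)\|_\infty\le C_0\rho$.*

*Proof.* The entries of $S\operatorname{diag}(u_n-l_n)$ have modulus at most $\rho\sqrt{2/p}$. Rescale this matrix, add zero rows to make it square, and apply the cited result. ∎

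*Proof of Theorem 4.* Let $R=(q-1)/2$, and let $x^\circ$ be the constant row with entries $R$. Then $Sx^\circ=0$. By Lemma 4, any row in $[0,q-1]^p$ that carries $\zeta$ with margin $1+C_0$ can be rounded to a $q$-ary row with margin $1$. Each cell moves by at most $1$.

**1. Writable patterns.** Apply Theorem 3(1) to $x^\circ$, with $K=0$, $\tau=1+C_0$ and $u=cq\sqrt p$. Outside an event of probability $e^{-u}$, there is an edit with $\|h\|_\infty\le C(1+cq)$. This is at most $R$ if $c$ is small and $q\ge q_0$. Then $x^\circ+h\in[0,q-1]^p$, and we round.

For the lower bound, let $k=\lceil q\sqrt{p/2}\,\rceil$. If $q\le\sqrt p/8$, then $2k-1\le2q\sqrt p\le m$. Suppose that $\zeta$ begins with $2k-1$ plus signs and that $x$ carries $\zeta$ with margin $1$. Lemma 3 gives $\|x-x^\circ\|_\infty\ge q/2>R$, so $x$ is not $q$-ary. Such patterns form a fraction $2^{-(2k-1)}\ge4^{-q\sqrt p}$ of all patterns.

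**2. Distortion.** Let $\tau_0=2(1+C_0)$, and let $h$ attain $H=\Delta_\infty(x,\zeta,\tau_0)$. If $H>R$, take any $q$-ary row that carries $\zeta$ with margin $1$. Its distance from $x$ is at most $2R<2H$.

If $H\le R$, put
$$x''=x^\circ+\frac R{R+H}\,(x+h-x^\circ).$$
This row lies in $[0,q-1]^p$ and carries $\zeta$ with margin at least $\tau_0/2$. It is within $H$ of $x+h$, and hence within $2H$ of $x$. Rounding it proves the claim.

**3. Binary rows.** We may assume $\Lambda\ne\emptyset$. Repeat the proof of Theorem 3(1) for $x^\circ$, with $q=2$ and $\tau=1+C_0$, imposing constraints only on $\Lambda$. The dual vectors are now supported in $\Lambda$, so only the members of $\mathcal S_i$ supported in $\Lambda$ are needed. In (6) we may thus replace $\log|\mathcal S_i|$ by $\min(\log|\mathcal S_i|,|\Lambda|\log3)$.

For $4^i\le p$, use $\min(s,t)\le s^{3/4}t^{1/4}$ and Lemma 2. For $4^i>p$, use the second term of the minimum. This gives
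$$\sum_{i\ge1}2^{-i}\min\big(\log|\mathcal S_i|,\,|\Lambda|\log3\big)\le C(p|\Lambda|)^{1/4}.$$
With probability at least $1-e^{-u}$, there is therefore an edit with
$$\|h\|_\infty\le C\big((|\Lambda|/p)^{1/4}+u/\sqrt p\big).$$
This is at most $1/2$ when $|\Lambda|\le cp$, $u=c\sqrt p$ and $c$ is small. Then $x^\circ+h\in[0,1]^p$, and Lemma 4 completes the proof. ∎

### B.6 Proofs for Remark 2

**Dependence on $\eta$.** Use the system of B.3 with $p$ odd and $a_t=m^{-1/2}$. Suppose that, for all such $p$, the conclusions of Theorem 1 hold with $\mathbb E\|F\|_\infty\le A$. We may take $F$ odd. With $G=\sum_t\zeta_ta_t\psi_t$,
$$\mathbb E\|F-G\|_{L^2}^2=\mathbb E\sum_t(r_t-a_t)^2\le\mathbb E\sum_t(r_t^2-a_t^2)\le\eta .$$
Let $Q=\|(|G|-2A)_+\|_{L^2}$. This is a convex $m^{-1/2}$-Lipschitz function of $\zeta$, so its variance is $O(1/m)$ by the Efron–Stein inequality. The central limit theorem and bounded fourth moments give $\mathbb EQ^2\to\mathbb E(|Z|-2A)_+^2$, where $Z$ is standard normal.

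With probability at least $1/2$ we have $\|F\|_\infty\le2A$, and then $\|F-G\|_{L^2}\ge Q$. Hence $\eta\ge\frac12\mathbb E(|Z|-2A)_+^2$. For small $\eta$, this forces $A\ge c\sqrt{\log(1/\eta)}$.

**Boundedness of the system.** Let $E$ have measure $s\le1/2$, and put
$$\phi=\frac{\mathbf 1_{E^c}}{\sqrt{1-s}},\qquad \chi=\frac{\mathbf 1_E}{\sqrt s},\qquad \psi_1=\frac{\phi+\chi}{\sqrt2},\qquad \psi_2=\frac{\phi-\chi}{\sqrt2}.$$
The functions $\psi_1,\psi_2$ are orthonormal, with $L^1$ norms at least $1/2$. Take $a=(1,1)$. The two signs differ with probability $1/2$, and in that case $|\langle F,\chi\rangle|\ge\sqrt2$. So $\|F\|_\infty\ge\sqrt{2/s}$, which is unbounded as $s\to0$. ∎

## Appendix C: Potential Limitations

The constants are not optimized and we report no experiments, so we claim no numerical gain on narrow tables. Distortion is measured after the column-wise transformations. Theorem 4 assumes a common integer alphabet, although Lemma 4 allows unequal grids.

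The robustness comparison in Theorem 2 holds the bits fixed. An odd edit preserves the ranks used by TAB-DRW if the scored set of columns is invariant under $n\mapsto-n$, but we do not analyze rank changes caused by rounding, refitting or attacks. Finally, the detector's null distribution must be calibrated with the masked bits.
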